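# How Many Random Matches Can a Bounded-Distortion Map Align?

Claude

*Autonomous unpublished manuscript*

We study how well bounded conformal distortion separates correct point matches from random ones. Our main tool is a counting theorem: between any two $n$-point sets in the plane, at most $(C\sqrt K)^n$ bijections extend to homeomorphisms of distortion $K$. The exponent of $K$ is optimal. It follows that among $N$ uniformly random pairs in a square, and for every $K\ge2$, the largest subset that can be aligned exactly has expected size of order $\min\{N,K^{1/4}\sqrt N\}$. We find the corresponding order for every positional tolerance. In the worst case over the inliers, this quantity is the threshold for removing uniform outliers: well above it the largest consistent subset recovers almost all inliers, and well below it every method fails. We also determine, up to an additive constant, the Teichmüller diameter of the thick part of the moduli space of spheres with $n$ labelled punctures.

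Additional Key Words and Phrases: feature correspondence, outlier removal, quasiconformal maps, moduli space

## 1. INTRODUCTION

Candidate matches between two images are commonly filtered by keeping a large subset that agrees with a single deformation. This works only if the deformation model cannot also fit many wrong matches. For a model with a few parameters that is easy to verify. A non-rigid model gains degrees of freedom with every point, and it is much less clear what its agreement with the data proves.

Lipman et al. [2014] proposed to filter with bijective maps of conformal distortion at most $K$. They observed that the filter survives very high outlier rates, and that it outperforms methods that compare pairs or triples of matches. Their theory concerns the convergence of an optimizer. It leaves open the questions behind the experiments. How many outliers can the model absorb? When is the largest consistent subset the right one? Could another filter do better?

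We answer these questions up to absolute constants, for uniform outliers and $K\ge2$. Suppose $N$ outlier pairs are drawn independently in the unit square, and a pair counts as aligned if its error is at most $\tau\in[0,1]$. The largest number of outliers that one map can align is of order

$$\Lambda=\min\Big\{N,\ K^{1/4}N^{1/2}+(KN^2\tau^2)^{1/3}+N\tau^2\Big\}.\tag{1}$$

With many more than $\Lambda$ inliers, the largest consistent subset has precision and recall close to one. With many fewer, there are inlier distributions on which no method succeeds.

The fourth root is unexpected. A map that stretches distances by up to $\sqrt K$ seems to have about $K$ choices for the image of each successive point, which would give $\sqrt{KN}$. We prove that a homeomorphism has only about $\sqrt K$ choices per point, however the points are placed. The proof has three ingredients: a) we factor the deformation through an intermediate plane, at distortion $\sqrt K$ from each image; b) we separate the points by a round circle in that plane; and c) we show that the resulting partition has a short description in both images.

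We complement this bound with an explicit map that aligns arbitrary pairs. Both results have consequences outside image matching. In particular, for small $\varepsilon$ the $\varepsilon$-thick part of the moduli space of spheres with $n$ labelled punctures has Teichmüller diameter $\log(n/\varepsilon)+O(1)$. This was previously known up to a constant factor.

## 2. PREVIOUS WORK

### 2.1 Low dimensional models.

The probability of an accidental consensus has been analyzed for model-based recognition [Grimson and Huttenlocher 1991], robust fitting [Stewart 1995] and epipolar geometry [Moisan and Stival 2004]. These analyses use the fact that a few matches determine the model. The term $N\tau^2$ in Eq. (1) is already present for a single fixed map. The other two terms are the price of non-rigidity.

### 2.2 Regular maps through random points.

In one dimension the analogue of our question is Ulam's problem on increasing subsequences, whose answer has order $\sqrt N$ [Hammersley 1972]. Arias-Castro et al. [2005] use entropy bounds to find the growth in $N$ for Lipschitz and Hölder classes. Our union bound follows the same pattern, but the count on which it rests must exploit injectivity. Benjamini et al. [2026] find the least metric distortion between two random subsets of an interval, up to logarithmic factors. There the bijection may be chosen freely, and their upper bound, like our constructions, uses oscillating maps. We know of no earlier sharp bounds for bounded conformal distortion.

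### 2.3 Separators and drawings.

Separation by circles is due to Miller et al. [1997], and we choose our circle as Har-Peled [2011] does. Recursive separation is a known way to encode and count graphs [Blandford et al. 2003; Dvořák and Norine 2010]. The new step is to separate in the intermediate plane. The same argument carried out in either image gives only $(CK)^n$.

Our interpolating map uses quadtrees in the manner of Bern et al. [1994]. It also uses the placement of a permutation $\pi$ at the points $(i,\pi(i))$, with which Brass et al. [2007] draw two paths simultaneously. Pach and Wenger [2001] found a related quadratic cost for drawing planar graphs at prescribed locations.

### 2.4 Extension and moduli spaces.

Dymond and Kaluža [2024] extend bi-Lipschitz maps from $\mathbb Z^2$ to the plane with a polynomial loss in the constant. We show that the loss is at least quadratic. Rafi and Tao [2013] prove that the $\varepsilon$-thick part of moduli space, in genus $g$ with $n$ punctures, has diameter comparable to $\log((g+n)/\varepsilon)$. We sharpen the genus zero case by a different method.

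## 3. APPROACH

Let $\mathcal F_K$ be the set of $K$-quasiconformal homeomorphisms of the plane. These are the orientation-preserving homeomorphisms $\Phi\in W^{1,2}_{\rm loc}$ with $\|D\Phi\|^2\le K\det D\Phi$ almost everywhere. We say that such a map has distortion at most $K$. A set of pairs $(p_i,q_i)$ is *consistent* if some $\Phi\in\mathcal F_K$ satisfies $\|\Phi(p_i)-q_i\|\le\tau$ for all $i$. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

The bijections of Lipman et al. [2014] belong to $\mathcal F_K$, whatever the mesh. They agree with an affine map, with linear part $A$, on the boundary of a box. The means of $D\Phi$ and $\det D\Phi$ over the box are therefore $A$ and $\det A$. Convexity gives $\|A\|^2\le K\det A$, so the affine map extends $\Phi$ to the plane with the same bound.

We state the results here and prove them in the Appendix.

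### 3.1 Counting bounded-distortion matchings

To handle exact and approximate alignment together, we allow targets to be points or grid cells. Given a family $\mathcal Q$ of targets, a map $\sigma:P\to\mathcal Q$ is *realized* by $\Phi$ if $\Phi(p)\in\sigma(p)$ for all $p\in P$.

**THEOREM 1.** *Let $K\ge1$ and let $P$ be a set of $n$ points in the plane. Let $\mathcal Q$ consist either of $M$ distinct points or of $M$ distinct closed cells of a square grid, where $1\le M\le n$. The number of maps $P\to\mathcal Q$ realized by members of $\mathcal F_K$ is at most*

$$\Big(C\max\big\{1,\sqrt{KM/n}\big\}\Big)^n.\tag{2}$$

*In particular, at most $(C\sqrt K)^n$ bijections between two $n$-point sets are realized.*

No assumption is made on the spacing of the points.

### 3.2 Aligning arbitrary pairs

Let $Z$ be a set of $n$ points in a square. Starting with that square, split a square $S$ into four whenever the closed concentric square $5S$ contains at least two points of $Z$. Let $w(Z)\ge n$ be the number of leaves of this quadtree. For a square lattice of $n$ points, $w(Z)=O(n)$.

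**THEOREM 2.** *Every permutation of $Z$ is realized by a map of distortion at most $Cw(Z)^2$. For every $K\ge1$, the number of permutations of $Z$ realized by $\mathcal F_K$ is at least*

$$\Big(c\min\big\{n,\ \sqrt K\,n/w(Z)\big\}\Big)^n.$$

Thus for every set with $w(Z)=O(n)$, the number of realized permutations is $\Theta(\min\{n,\sqrt K\})^n$ over the whole range of $K$.

### 3.3 Separating inliers from outliers

By $N$ *uniform outliers* we mean $N$ independent pairs, each uniform in $[0,1]^2\times[0,1]^2$. Let $L$ be the size of their largest consistent subset.

**THEOREM 3.** *Let $K\ge2$ and $0\le\tau\le1$. For $N\ge1$ uniform outliers and every integer $m\ge1$,*

$$c\Lambda\le\mathbb EL\le C\Lambda,\qquad \operatorname{Var}L\le\mathbb EL,\qquad \mathbb P(L\ge m)\le(C\Lambda/m)^m.$$

*If instead the pairs come from a uniformly random bijection between two arbitrary $N$-point sets, and $\tau=0$, then*

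$$\mathbb P(L\ge m)\le\big(C\sqrt K\,N/m^2\big)^m.\tag{3}$$

The first term of the sum in Eq. (1) dominates when $\tau^2\le K^{-1/4}N^{-1/2}$, and the last when $\tau^2\ge(K/N)^{1/2}$. In between, tolerance and distortion together admit more outliers than either does alone.

Now add a consistent set $I$ of $m$ inliers. A *method* receives the unordered set of $N+m$ pairs and returns a subset $S$. It may be randomized, may know all parameters, and has unlimited running time. We score it by the F-measure, the harmonic mean of precision and recall:

$$F=\frac{2|S\cap I|}{|S|+m}.$$

**THEOREM 4.** *Let $K\ge2$, $0\le\tau\le1$ and $m,N\ge1$, and let the $N$ outliers be uniform.*

*(a) For every consistent $I$, even one that depends on the outliers, every consistent subset $S$ with $|S|\ge m$ has $F\ge1-L/m$. In particular, a largest consistent subset has $\mathbb EF\ge1-C\Lambda/m$.*

*(b) There is a random consistent set $I$ of $m$ pairs in the unit square, independent of the outliers, for which every method has $\mathbb EF\le Cm/\Lambda$.*

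Maximizing the size of a consistent subset is the objective of Lipman et al., here taken over all of $\mathcal F_K$. Up to a constant factor, it needs no more inliers than any other method does in the worst case. For fixed $K$ and $\tau=0$, it recovers almost all of $m$ inliers from among $o(m^2)$ uniform outliers.

## 4. COMPARISONS AND CONSEQUENCES

### 4.1 Comparison to local tests

Graph-based methods examine a few pairs at a time. The next result shows how much information this can lose.

**COROLLARY 5.** *Consider $N\ge2$ uniform outliers, with $\tau=0$.*

*(a) The least distortion $K_N$ that aligns all of them satisfies $\mathbb P(K_N\le cN^2)\le2^{-N}$ and $\mathbb P(K_N\ge tN^2)\le C/\sqrt t$ for all $t>0$.*

*(b) With probability at least $1-C/N^2$, for every $k$, every $k$ of the pairs can be aligned with distortion at most $C(k\log N)^2$.*

At $K=C(k\log N)^2$, a test of all $k$-tuples therefore accepts all $N$ random pairs. A single map aligns only $O(\sqrt{kN\log N})$ of them.

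### 4.2 Extension from the lattice

**COROLLARY 6.** *For every integer $\ell\ge2$ there is a $4\ell$-bi-Lipschitz permutation of $\mathbb Z^2$ all of whose bi-Lipschitz extensions to the plane have constant at least $c\ell^2$.*

### 4.3 The diameter of moduli space

Let $\mathcal M_{0,n}$ be the space of configurations of $n$ labelled points on the sphere, up to Möbius maps. The Teichmüller distance between two configurations is $\frac12\log K$, where $K$ is the least distortion of a quasiconformal map of the sphere that matches the labels. A configuration is *$\varepsilon$-thick* if its complement has no simple closed hyperbolic geodesic shorter than $\varepsilon$.

**THEOREM 7.** *There is an absolute $\varepsilon_0>0$ such that, for $n\ge4$ and $0<\varepsilon\le\varepsilon_0$, the set of $\varepsilon$-thick configurations has diameter*

$$\log(n/\varepsilon)+O(1)$$

*in $\mathcal M_{0,n}$, with an absolute error bound. Moreover, for any $X,Y\in\mathcal M_{0,n}$ and $r\ge0$, at most a fraction $(Ce^r/n)^{n-1}$ of the $n!$ relabellings of $Y$ lie within distance $r$ of $X$.*

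For fixed $\varepsilon$, almost every relabelling of a thick configuration is thus as far from it as any thick configuration can be, up to an additive constant.

## 5. CONCLUSION

A map of distortion $K$ carries at most $\frac12\log K+O(1)$ units of information per matched point, and it can carry that much. This determines how many random matches it can align, and how many correct ones are needed to stand out among them.

The results have limits. The constants are not optimized, and we do not determine the behavior as $K\to1$. Our upper bounds on aligned outliers apply to every mesh, but our constructions use all of $\mathcal F_K$ and not a prescribed triangulation. Theorem 4(b) concerns worst-case inliers, and smoother deformations may be easier to find. Finally, Theorem 4(a) is a statement about the objective. We do not give an algorithm that reaches the threshold in time polynomial in both $N$ and $K$.

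## APPENDIX

We use the following standard facts [Lehto and Virtanen 1973; Astala et al. 2009].

- Distortion is preserved by inversion and is submultiplicative under composition.
- If $K_1,K_2\ge1$ and $K_1K_2\ge K$, every $\Phi\in\mathcal F_K$ factors as $h_2\circ h_1^{-1}$ with $h_i\in\mathcal F_{K_i}$.
- A map $h\in\mathcal F_K$ is absolutely continuous on almost every circle about a given center, obeys the change of variables formula, and changes moduli of curve families by a factor of at most $K$.
- $\mathcal F_K$ is σ-compact under locally uniform convergence. This makes all events below measurable.

A *push* is a map $x\mapsto x+\max\{0,1-\|x-a\|/r\}\,v$ with $\|v\|=\kappa r$ and $\kappa<1$. It moves $a$ to $a+v$, is the identity outside the disc $B(a,r)$, and has distortion at most $(1+\kappa)/(1-\kappa)$. Pushes in disjoint discs can be applied together with the same bound.

### A. Counting

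Call a finite family of compact sets of positive diameter *sparse* if, for every $r$, each disc of radius $r$ meets at most 50 members of diameter at least $r$.

Distinct cells of a grid form a sparse family. So do the edges of a Euclidean minimum spanning tree. Indeed, the rhombi with angles $60^\circ$ and $120^\circ$ that have these edges as long diagonals have disjoint interiors [Gilbert and Pollak 1968]. If an edge of length at least $r$ meets $B(y,r)$, shrink its rhombus to diameter $r$ about a point of the intersection. This gives a subset of the rhombus of area $r^2/(2\sqrt3)$ inside $B(y,2r)$. Hence there are at most $8\sqrt3\pi<50$ such edges.

To prove Theorem 1 we need the following length–area estimate.

**LEMMA 8.** *Take a sparse family with $k$ members, a map $h\in\mathcal F_K$, a point $o$ and a radius $r>0$. Let $\Gamma_u$ be the circle of radius $u$ about $o$. The number of members that meet $h(\Gamma_u)$, averaged over $u\in(r,2r)$, is at most $C\sqrt{Kk}$.*

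PROOF. (Theorem 1) The proof has four parts: (i) we normalize the count; (ii) we split each realized map into two; (iii) we bound the number of splits; and (iv) we solve the recursion.

*Part (i):* Set

$$b=n/M\ge1,\qquad K_2=\max\{1,\sqrt{K/b}\},\qquad K_1=bK_2,$$

so that $K_1K_2\ge K$. An *instance* is a pair $J=(P',\mathcal Q')$ with $P'\subset P$ and $\mathcal Q'\subset\mathcal Q$. Give each source point weight 1 and each target weight $b$. Let $\nu(J)$ be the number of maps $P'\to\mathcal Q'$ realized by $\mathcal F_K$, and define

$$x(J)=\frac{|P'|+b|\mathcal Q'|}{K_1},\qquad \alpha(J)=\frac1{K_1}\log\frac{\nu(J)}{K_2^{|P'|}}.$$

We show that $\alpha(J)\le Bx(J)$ for an absolute constant $B$. The full instance has weight $2n$, so this gives $\nu\le(e^{2B}K_2)^n$, which is Eq. (2).

Write $x=x(J)$. Since $\nu(J)\le|\mathcal Q'|^{|P'|}$, $|\mathcal Q'|\le xK_2$ and $|P'|\le xK_1$, we always have

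$$\alpha(J)\le x\max\{0,\log x\}.\tag{4}$$

*Part (ii):* Suppose $x>x_0$, where $x_0\ge160$ is a large absolute constant. Fix a minimum spanning tree $T_1$ of $P'$, and one, $T_2$, of the centers of the targets in $\mathcal Q'$. These trees depend only on $J$.

Let $\sigma:P'\to\mathcal Q'$ be realized by $\Phi=h_2\circ h_1^{-1}$, with $h_i\in\mathcal F_{K_i}$. Place weight 1 at $h_1^{-1}(p)$ for each $p\in P'$, and weight $b$ at the $h_2$-preimage of each target center. The total weight is $W=xK_1$. No location carries more than $1+b\le2K_1<W/10$.

Take a smallest closed disc of weight at least $W/10$. It has a center $o$ and a radius $r>0$. The concentric closed disc of radius $2r$ is covered by nine closed discs of radius $2\sqrt2\,r/3<r$, so its weight is less than $9W/10$. Hence every circle $\Gamma_u$ with $r<u<2r$ encloses a fraction $\theta\in[0.1,0.9]$ of the weight.

Let $e_1$ count the edges of $T_1$ that meet $h_1(\Gamma_u)$. Let $e_2$ count the edges of $T_2$ that meet $h_2(\Gamma_u)$, and $e_3$ the targets that meet $h_2(\Gamma_u)$. We call the latter targets *cut*. For point targets, $e_3=0$ for all but finitely many $u$. By Lemma 8, the average of $e_1+b(e_2+e_3)$ is at most

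$$C\sqrt{K_1|P'|}+Cb\sqrt{K_2|\mathcal Q'|}\le CK_1\sqrt x.$$

We can therefore choose $u$ so that $\Gamma_u$ avoids all weighted points and

$$e_1+b(e_2+e_3)\le s:=C_0K_1\sqrt x,\tag{5}$$

where $C_0\ge1$ is absolute.

Let $J_1$ consist of the sources inside $h_1(\Gamma_u)$, together with the targets that are cut or have their center inside $h_2(\Gamma_u)$. Define $J_2$ in the same way with "outside". A source $p$ is inside $h_1(\Gamma_u)$ exactly when $\Phi(p)$ is inside $h_2(\Gamma_u)$, and an uncut target lies entirely on one side. So $\sigma$ restricts to realized maps of $J_1$ and $J_2$, and these restrictions determine it.

Only cut targets are duplicated. The sizes $x_i=x(J_i)$ therefore satisfy

$$x_1\ge\theta x,\qquad x_2\ge(1-\theta)x,\qquad x_1+x_2\le x+C_0\sqrt x.\tag{6}$$

For large $x_0$ this gives $x/10\le x_i\le0.95x$.

*Part (iii):* A two-coloring of a tree is determined by the color of one vertex and the set of edges whose ends differ. An edge whose ends are separated by a curve meets that curve. Hence $(J_1,J_2)$ is determined by two bits and at most $s$ objects chosen among the edges of $T_1$, the edges of $T_2$ and the targets. There are at most $2W$ such objects. As $\sigma$ varies, at most $4(2eW/s)^s$ splits therefore occur.

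Now $\nu(J)$ is at most the sum of $\nu(J_1)\nu(J_2)$ over these splits. Taking logarithms,

$$\alpha(J)\le\max\big(\alpha(J_1)+\alpha(J_2)\big)+C_1\sqrt x\log x,\tag{7}$$

where the maximum is over splits satisfying Eq. (6), and $C_1$ depends only on $C_0$.

*Part (iv):* Enlarge $x_0$ so that $C_0\sqrt x+C_1\sqrt x\log x\le0.1x^{3/4}$ for $x\ge x_0$, and put $B=2\log x_0$. We claim that

$$\alpha(J)\le B(x-x^{3/4})\qquad\text{whenever }x\ge x_0/10.$$

For $x\le x_0$ this follows from Eq. (4), because $x\ge16$ implies $x-x^{3/4}\ge x/2$. For $x>x_0$ we use induction on the size. Since $\theta^{3/4}+(1-\theta)^{3/4}\ge1.1$ on $[0.1,0.9]$, Eqs. (6) and (7) give

$$\alpha(J)\le B\big(x+C_0\sqrt x-1.1x^{3/4}\big)+C_1\sqrt x\log x\le B(x-x^{3/4}).$$

For $x<x_0/10$, Eq. (4) gives $\alpha(J)\le Bx$ directly. □

PROOF. (Lemma 8) Assume $k\ge1$. For a member $e$ of diameter $\ell_e$, let $B_e$ be a disc of radius $2\ell_e$ centered at a point of $e$. Put $\omega=\sum_e\ell_e^{-1}\mathbf 1_{B_e}$.

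Fix $e$ and an integer $j\ge0$, and consider the members $e'$ with $2^j\ell_e\le\ell_{e'}<2^{j+1}\ell_e$ and $B_{e'}\cap B_e\ne\emptyset$. They all meet a disc of radius $6\cdot2^j\ell_e$, which is covered by boundedly many discs of radius $2^j\ell_e$. By sparsity there are at most $C$ of them. Each satisfies $|B_e\cap B_{e'}|/(\ell_e\ell_{e'})\le4\pi2^{-j}$. Summing over $e$ and $j$ gives $\int\omega^2\le Ck$.

Let $\gamma=h(\Gamma_u)$. By sparsity, $\gamma$ meets at most 50 members with $\ell_e>\operatorname{diam}\gamma$. If it meets any other member $e$, then it has length at least $\ell_e/2$ inside $B_e$. So $\gamma$ meets at most $50+2\int_\gamma\omega\,ds$ members.

Let $U$ be the annulus $r<\|y-o\|<2r$. By Cauchy–Schwarz and a change of variables,

$$\frac1r\int_r^{2r}\!\!\int_{h(\Gamma_u)}\omega\,ds\,du\le\frac1r\int_U(\omega\circ h)\|Dh\|\le\sqrt{3\pi}\Big(K\int_U(\omega\circ h)^2\det Dh\Big)^{1/2}\le C\sqrt{Kk}.\qquad\square$$

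### B. Interpolation

PROOF. (Theorem 2) We may assume $n\ge2$. Write $w=w(Z)$ and $c_k=(k-\frac12,\frac12)$. We (i) permute the points $c_k$ within a long rectangle, (ii) thread that rectangle through $Z$, and (iii) combine the two.

*Part (i):* We show that every permutation $\pi$ of $c_1,\dots,c_t$ is realized by a map of distortion at most $Ct^2$ with compact support in $H_t=(0,t)\times(0,1)$. Assume $t\ge2$.

Define $T:H_t\to(-3,3)^2$ by $T(x,y)=(\xi(x),6y-3)$. Here $\xi$ is piecewise linear and takes $0,\frac12,t-\frac12,t$ to $-3,-1,1,3$. The distortion of $T$ is at most $3t$. Put $\xi_k=\xi(k-\frac12)\in[-1,1]$.

Fix once and for all a diffeomorphism $G$ with compact support in $(-3,3)^2$ that equals the rotation $(x,y)\mapsto(-y,x)$ on $[-1,1]^2$. Pushes in the discs $B(c_k,\frac13)$ give maps $V_1,V_2$ of distortion at most 3 with

$$TV_1(c_k)=(\xi_k,-\xi_{\pi(k)}),\qquad TV_2(c_{\pi(k)})=(\xi_{\pi(k)},\xi_k).$$

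Then $V_2^{-1}T^{-1}GTV_1$ takes each $c_k$ to $c_{\pi(k)}$, and has the required support and distortion.

*Part (ii):* We construct an embedding $\psi$ of $H_w$ in the plane, of distortion at most $C$, with $Z\subset\{\psi(c_1),\dots,\psi(c_w)\}$.

The sides of touching leaves differ by a factor of at most 2. Otherwise the parent $S'$ of the smaller leaf would satisfy $5S'\subset5S$ for the larger leaf $S$, and $S$ would have been split.

The Hilbert curve visits the dyadic squares of the finest level so that consecutive ones share a side, and it traverses each coarser square in one run. It therefore orders the leaves as $S_1,\dots,S_w$, with consecutive leaves sharing a full side of the smaller one. Call the middle third of that side a *gate*. Give each of $S_1$ and $S_w$ a second gate, the middle third of another of its sides.

Each leaf now has two disjoint gates. Up to similarity, only finitely many such configurations occur. For each, fix an orientation-preserving piecewise affine embedding of $[0,1]^2$ in the leaf with the following properties. It maps the left and right sides affinely onto the entry and exit gates, maps all other points into the interior, and maps center to center. These embeddings agree on the gates. Together they embed $H_w$ with bounded distortion, taking $c_k$ to the center of $S_k$.

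For each $z\in Z$ choose a leaf $S$ containing it, of side $s$, and consider the disc of radius $s$ about its center. These discs are disjoint. Indeed, if the disc of another point $z'$ had radius $s'\le s$ and met it, then $z'$ would be within $s+s'+s'/2\le5s/2$ of the center of $S$ in each coordinate. Then $5S$ would contain both points. Pushes with $\kappa\le1/\sqrt2$ now move the chosen centers onto $Z$. Composing them with the embedding gives $\psi$.

*Part (iii):* Conjugate the maps of Part (i), with $t=w$, by $\psi$, and extend by the identity. This realizes every permutation of $Z$ with distortion at most $Cw^2$.

For the count, let $t=\lfloor c\sqrt K\rfloor$ with $c$ small. If $t=0$, the claimed bound is at most 1, and the identity suffices. Otherwise cut $H_w$ into $k=\lceil w/t\rceil$ rectangles of integer length at most $t$. Their points can be permuted independently with distortion at most $K$. If they carry $n_1,\dots,n_k$ points of $Z$, we obtain

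$$\prod_jn_j!\ \ge\ n!/k^n\ \ge\ (n/ek)^n$$

permutations. Finally, $n/k\ge\frac12\min\{n,nt/w\}$. □

### C. Random outliers

Let $\Lambda_1,\Lambda_2,\Lambda_3$ be the three terms of the sum in Eq. (1), in order. Both the upper and the lower bounds are governed by

$$\Psi(m)=\frac Nm\Big(\frac{\sqrt K}m+\tau\sqrt{\frac Km}+\tau^2\Big)=\Big(\frac{\Lambda_1}m\Big)^2+\Big(\frac{\Lambda_2}m\Big)^{3/2}+\frac{\Lambda_3}m.$$

We prove Theorem 4 using the upper bounds of Theorem 3. The lower bound on $\mathbb EL$ is then deduced from Theorem 4.

PROOF. (Theorem 3, upper bounds) For the tail bound we may assume $9\Lambda\le m\le N$, since otherwise it is trivial. Then $m\ge9$, $\Lambda=\Lambda_1+\Lambda_2+\Lambda_3$, and $\Psi(m)\le\Lambda/m$.

Let $j=\min\{\lfloor1/\tau\rfloor,\lfloor\sqrt m/3\rfloor\}\ge1$, omitting the first entry if $\tau=0$. Cover $[-1/j,1+1/j]^2$ by $M=(j+2)^2\le m$ cells of side $1/j$.

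Fix $m$ of the pairs and condition on their sources. If $\Phi$ aligns these pairs, it realizes a map $\sigma$ from the sources to the cells, and each $q_i$ lies in the $3\times3$ block of cells around $\sigma(p_i)$. For a given $\sigma$ this has probability at most $(9/j^2)^m$. By Theorem 1 and the inequality $1/j\le2\tau+6/\sqrt m$,

$$\mathbb P(L\ge m)\le\binom Nm\Big(\frac{C(1+j\sqrt{K/m})}{j^2}\Big)^m\le(C\Psi(m))^m\le(C\Lambda/m)^m.$$

Summing the tail gives $\mathbb EL\le C\Lambda$.

For Eq. (3), fix $m$ sources and condition on the set of their targets. The bijection between the two sets is uniform, so it is realized with probability at most $(C\sqrt K)^m/m!$. Multiply by $\binom Nm$.

Finally, let $L_i$ be the value of $L$ after deleting the $i$-th pair. Then $L-L_i\in\{0,1\}$, and it vanishes for all $i$ outside a fixed largest consistent subset. The Efron–Stein inequality, in the form $\operatorname{Var}L\le\mathbb E\sum_i(L-L_i)^2$ [Boucheron et al. 2013], gives $\operatorname{Var}L\le\mathbb EL$. □

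For Theorem 4 we need a way to steer many points independently.

**LEMMA 9.** *Let $0<\rho\le\eta\le R$. Suppose the points $p_i$ are at least $4\rho$ apart and $\|q_i-p_i\|\le R$. Then some map of distortion at most $CR^4/(\rho\eta)^2$ takes every $p_i$ to within $2\eta$ of $q_i$. If the $q_i$ are at least $8\eta$ apart, the alignment can be made exact.*

PROOF. (Theorem 4) For (a), $S$ contains at most $L$ outliers, so

$$F\ge\frac{2(|S|-L)}{|S|+m}\ge1-\frac Lm.$$

For (b) we may assume $m\le\Lambda$. We (i) construct the inliers, (ii) show that each has many decoys among the outliers, and (iii) bound the score.

*Part (i):* Divide the unit square into cells of side $a=1/\lceil\sqrt m\rceil$. Choose $m$ cells, and let $G_i$ be the concentric square of side $a/2$ in the $i$-th. Points of different $G_i$ are at least $a/2$ apart. Put

$$\rho=\gamma a,\qquad\eta=\max\{\rho,\tau/2\},\qquad R_1=\min\big\{1,(c_0\sqrt K\rho\eta)^{1/2}\big\}.$$

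Here $\gamma\le1/8$ is a small absolute constant, and $c_0$ is chosen so that the bound of Lemma 9 with $R=R_1$ is at most $K$. Set $R=R_1$ if $R_1\ge\eta$, and $R=\max\{\tau,\rho/2\}$ otherwise. In both cases,

$$\tfrac12\max\{R_1,\tau\}\le R\le1.\tag{8}$$

Let $\mathcal A$ be the set of configurations $(p_i,q_i)_{i\le m}$ with $p_i\in G_i$, $q_i\in[0,1]^2$ and $\|q_i-p_i\|\le R$. In the case $R_1\ge\eta=\rho$, require in addition that the $q_i$ be at least $8\rho$ apart. The set $\mathcal A$ has positive volume, and we draw $I$ uniformly from it.

Every configuration in $\mathcal A$ is consistent. If $R_1\ge\eta$, Lemma 9 gives exact alignment when $\eta=\rho$, and error at most $2\eta=\tau$ otherwise. If $R_1<\eta$ and $R=\tau$, the identity aligns it. In the remaining case $R=\rho/2$, and pushes in the discs $B(p_i,2\rho)$ align it with distortion at most $5/3\le K$.

*Part (ii):* Given the other inliers, the $i$-th is uniform on the set $\Omega_i\subset G_i\times[0,1]^2$ of values that keep the configuration in $\mathcal A$. For each $p\in G_i$, the part of the unit square within distance $R$ of $p$ has area at least $R^2/4$.

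When separation is required, we have $R\ge\rho$. A disc $B(q_k,8\rho)$ can then meet this region only if $\|p_k-p\|\le10R$. The sources, including $p$, are $a/2$ apart, so there are at most $C(R/a)^2$ such indices $k\ne i$. Their discs have total area at most $C\gamma^2R^2$, which is at most $R^2/8$ for small $\gamma$.

Thus $\Omega_i$ always has volume at least $a^2R^2/32$. By Eq. (8), the expected number of outliers in it is at least

$$D:=Na^2R^2/32\ge c\min\{N/m,\Psi(m)\}\ge c\Lambda/m.$$

The last step holds because the largest of the three ratios $\Lambda_k/m$ is at least $\Lambda/(3m)\ge1/3$.

*Part (iii):* Let $X_i$ be the set of observed pairs in $\Omega_i$. It consists of the $i$-th inlier and the outliers that fall in $\Omega_i$. The sets $X_i$ are disjoint, and Chernoff's bound gives $\mathbb P(|X_i|<D/2)\le e^{-D/8}$.

Condition on the unordered data, on the method's randomness, and on all inliers but the $i$-th. The inlier and outlier densities are both constant on $\Omega_i$, so the $i$-th inlier is uniform in $X_i$. Therefore

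$$\mathbb EF=\mathbb E\sum_{i=1}^m\frac{2|S\cap X_i|}{|X_i|\,(|S|+m)}.$$

The terms with $|X_i|\ge D/2$ sum to at most $4/D$, and every other term is at most $2/m$. Hence $\mathbb EF\le4/D+2e^{-D/8}\le Cm/\Lambda$. □

PROOF. (Theorem 3, lower bound) Let $C$ be the constant of Theorem 4(b), and put $m=\lfloor\Lambda/(2C)\rfloor$. If $m=0$, use $L\ge1$. Otherwise apply both parts of Theorem 4 to the method that returns a largest consistent subset. This gives $1-\mathbb EL/m\le1/2$, so $\mathbb EL\ge m/2\ge c\Lambda$. □

PROOF. (Lemma 9) Consider the shears

$$S_1(x,y)=\big(x+2R\sin(\pi y/\rho),\,y\big),\qquad S_2(x,y)=\big(x,\,y+R\sin(\pi x/\eta)\big).$$

A shear of slope at most $u$ has distortion at most $(1+u)^2$. So $S_2S_1$ has distortion at most $CR^4/(\rho\eta)^2$.

Let $p_i=(x,y)$ and $q_i=(x',y')$. Choose $x^*$ within $\eta$ of $x'$ with $R\sin(\pi x^*/\eta)=y'-y$. Since $|x^*-x|\le2R$, we can then choose $y^*$ within $\rho$ of $y$ with $2R\sin(\pi y^*/\rho)=x^*-x$. Now

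$$S_2S_1(x,y^*)=(x^*,\,y'+y^*-y),$$

which is within $2\eta$ of $q_i$. Precede the shears by pushes in the discs $B(p_i,2\rho)$ that move each $p_i$ to its point $(x,y^*)$. If the $q_i$ are $8\eta$ apart, follow the shears by inverse pushes in the discs $B(q_i,4\eta)$ to remove the remaining errors. Each of these two steps has distortion at most 3. □

### D. Consequences

PROOF. (Corollary 5) Given the sets of sources and targets, the bijection between them is uniform. By Theorem 1, $\mathbb P(K_N\le K)\le(C\sqrt K)^N/N!$. This gives the first bound in (a).

Let $Z$ be the set of all $2N$ points, with the unit square as root. The matching extends to a permutation of $Z$, so $K_N\le Cw(Z)^2$. A square of side $2^{-j}$ is split with probability at most $(50N4^{-j})^2$. Hence

$$\mathbb Ew(Z)\le1+3\sum_{j\ge0}4^j\min\{1,(50N4^{-j})^2\}\le CN,$$

and Markov's inequality completes (a).

With probability at least $1-2\pi/N^2$, all points of $Z$ are $N^{-2}$ apart. The quadtree of any $2k$ of them then has $O(\log N)$ levels, with $O(k)$ split squares on each. Theorem 2 gives (b). □

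PROOF. (Corollary 6) Permute an $\ell\times\ell$ block of $\mathbb Z^2$ and fix the other points. Every point moves by at most $\sqrt2\ell$, so the permutation is $4\ell$-bi-Lipschitz. A $\beta$-bi-Lipschitz map of the plane lies in $\mathcal F_{\beta^2}$, possibly after a reflection. If all these permutations had such extensions, Theorem 1 with $n=\ell^2$ would give $n!\le2(C\beta)^n$. Hence $\beta\ge c\ell^2$. □

For Theorem 7 we normalize the modulus of the annulus $r<|z|<R$ to be $\frac1{2\pi}\log(R/r)$, and use two classical facts.

- An annulus homotopic to a simple closed geodesic of length $\ell$ has modulus at most $\pi/\ell$. If $\ell\le1$, some such annulus has modulus at least $c/\ell$ [Maskit 1985].
- By Teichmüller's modulus theorem, a plane annulus of large modulus contains a round annulus that separates its complementary components and whose modulus is smaller by at most $C$. The center may be any point of the bounded component [Lehto and Virtanen 1973].

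PROOF. (Theorem 7) We prove (i) the upper bound, (ii) the lower bound, and (iii) the statement on relabellings.

*Part (i):* Take two $\varepsilon$-thick configurations, and send the last point of each to $\infty$. Using similarities, give the remaining sets $P$ and $Q$ diameter 1, and place them at distance at least 1 from each other in a square of side 8. Put $Z=P\cup Q$. By Theorem 2 it suffices to show that $w(Z)\le Cn/\varepsilon$.

Let $\lambda=\exp(2\pi^2/\varepsilon)$. Consider a round annulus that avoids $P$, with at least two points of $P$ inside and one outside. Its core is homotopic to a simple closed geodesic, so the ratio of its radii is at most $\lambda$. The same holds for $Q$.

Let $S$ be a split square of side $s\le8$, and let $a,a'$ be distinct points of $Z\cap5S$. We claim that some $a''\in Z$ satisfies

$$s/(16\lambda)\le\|a-a''\|\le8s.$$

If $a'$ does not, then $\|a-a'\|<s/(16\lambda)$, so both points lie in the same set, say $P$. This set has a point at distance at least $1/2\ge s/16$ from $a$. If the closed annulus about $a$ with radii $s/(16\lambda)$ and $s/16$ avoided $P$, a slightly larger one would contradict the previous paragraph. This proves the claim.

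Order $Z$ so that each point is as far as possible from its predecessors. Let $r(z)$ be that distance, taken to be infinite for the first point. For every $\delta>0$, each point of $Z$ is within $\delta$ of a point with $r(z)\ge\delta$.

Apply this to $a$ and $a''$ with $\delta=s/(40\lambda)$. We obtain two distinct points at most $9s$ apart. The later one has $r(z)\in[s/(40\lambda),9s]$ and lies within $Cs$ of $S$. Charge $S$ to it. Each point is charged for $O(\log\lambda)$ values of $s$, and $O(1)$ times for each. Hence $w(Z)\le Cn/\varepsilon$.

*Part (ii):* Let $X=\{0,1,\mu,\dots,\mu^{n-3},\infty\}$ with $\log\mu=c_1/\varepsilon$. For $\mu\ge2$, consecutive nonzero distances from any finite point of $X$ to the other finite points have ratio at most $2\mu$. By the two facts above, a simple closed geodesic shorter than $\varepsilon$ would produce such a ratio of at least $\exp(c/\varepsilon-C)$. So $X$ is $\varepsilon$-thick if $c_1$, and then $\varepsilon_0$, are small enough.

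Put $T=\mu^{n-3}$, and obtain $Y$ from $X$ by exchanging the labels of $1$ and $T$. A map $\Phi$ that matches the labels fixes $0$ and $\infty$ and exchanges $1$ and $T$. For $1<u<T$, the image of the circle $|z|=u$ separates $\{0,T\}$ from $\{1,\infty\}$. It therefore meets both $[0,1]$ and $[T,\infty)$, and so crosses the annulus $1<|z|<T$.

The family of these circles has modulus $\log T/(2\pi)$. The family of curves crossing the annulus has modulus $2\pi/\log T$. Hence the distortion of $\Phi$ is at least $(\log T/2\pi)^2$. The distance from $X$ to $Y$ is thus at least

$$\log\frac{c_1(n-3)}{2\pi\varepsilon}\ge\log\frac n\varepsilon-C.$$

*Part (iii):* There are $n$ choices for the point of $Y$ that receives the last label. Send it, and the last point of $X$, to $\infty$. By Theorem 1 with $K=e^{2r}$, at most $(Ce^r)^{n-1}$ bijections between the remaining points are realized. Dividing $n(Ce^r)^{n-1}$ by $n!$ gives the stated fraction. □
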